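\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand\Var{\mathcal V}
\newcommand\V[1]{{\mathcal V}_{#1}}
\newcommand\Q{\mathcal Q}
\newcommand\Goal{\mathsf G}
\newcommand\aux{\sigma_{\mathrm{aux}}}
\newcommand\ang[1]{\langle #1\rangle}
\newcommand\chase{\longrightarrow_\Sigma}

\title{From Frontier-Guardedness To Datalog\\ In One Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tuple-generating dependency (tgd) is \emph{frontier-guarded} when one atom
of its body contains all the variables that the body shares with the head. It
is known that, for a finite set of such tgds and a finite union of boolean
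conjunctive queries, certain answers can be defined in plain Datalog. The
existing proofs saturate the rules under a special-purpose calculus, or glue
models together and analyse the result.

This paper gives a shorter proof. The program consists of all the sound rules
with a bounded number of variables, over predicates that name small
conjunctive queries. Its completeness follows from one invariant of finite
chase derivations, and the only background needed is the completeness of the
chase. By counting steps in the same induction, we also show how to compute
the program in doubly exponential time, without assuming that query answering
is decidable.
\end{abstract}

\section{Introduction}

A tgd may assert the existence of new values, and repeated applications of
tgds (the \emph{chase}) may therefore go on forever. A Datalog program, on the
other hand, only derives facts about the values of its input. Marnette's
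report \cite{Mar12} argued that the main tractable classes of tgds can
nonetheless be compiled into Datalog. Its principal result, Theorem~8, does
this for finite sets of \emph{guarded} tgds and finite unions of conjunctive
queries. The purpose of this paper is to give a short proof of that theorem.

We keep the terminology of \cite{Mar12}, where a guard only has to contain the
variables common to the body and the head. Such tgds are now usually called
\emph{frontier-guarded} \cite{BLM10}. The difficulty comes from the rest of
the body, which is an arbitrary conjunctive query and can be matched far away
from the guard. We know of three earlier proofs.

\medskip\noindent{\bf Flattening.} The proof sketched in \cite{Mar12} closes
the tgds under a composition operation. It reorders chase derivations to make
them flat, and uses a width measure and cores to extract a finite subset of
the closure. A last step eliminates Skolem terms.

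\medskip\noindent{\bf Translation.} Gottlob, Rudolph and \v{S}imkus
\cite{GRS14} use the tree structure of the chase to translate frontier-guarded
rules into \emph{nearly guarded} rules. They then translate these into Datalog
with a saturation calculus.

\medskip\noindent{\bf Amalgamation.} The proof of B\'ar\'any, Benedikt and ten
Cate \cite[Section~5]{BBC18} is the simplest that we know, and the closest to
ours. They add predicates for guards and for small conjunctive queries, and
collect the entailed full rules of a bounded shape. They then show that a
structure which is saturated on each guarded set is saturated as a whole. For
this, they attach models of the tgds to the guarded sets and check that the
union is again a model. The construction is effective because the guarded
negation fragment is decidable. Related arguments for tgds with a single
frontier variable appear in \cite{JLM22,BKMO24}.

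\medskip
Several ingredients of our proof come from earlier work. The program is a
variant of that of \cite{BBC18}, and the idea of taking all the sound rules of
bounded width goes back to Feder and Vardi \cite{FV98}. Partial matches of
rule bodies are also recorded by the \emph{patterns} of Baget, Mugnier,
Rudolph and Thomazo \cite{BMRT11}. Tracing each atom of the chase back to a
database atom through its guard is the idea behind the chase forest of
Cal\`{\i}, Gottlob and Kifer \cite{CGK08}.

Our contribution is the completeness argument. It rests on the following
invariant: \emph{the atoms that descend from a database atom $A$ are, jointly,
a logical consequence of the tgds and of what the program derives about the
values of $A$}. This invariant can be checked one chase step at a time. It
makes it unnecessary to normalize the rules, to reorder derivations, to
consider tree decompositions, or to glue models.

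\subsection*{Structure and Main Contributions}

Section~2 fixes the notation and proves the two standard facts that we use.
Nothing else is imported from the literature.

\medskip\noindent{\bf (1)} In Sections~3.1 and~3.2, we prove the rewriting
theorem (Theorem~\ref{th:main}). There is no restriction on arities, on the
number of atoms in a head, or on the shape of the queries.

\medskip\noindent{\bf (2)} In Section~3.3, we note that the proof only uses
guarded Datalog rules, provided that no query is the empty conjunction.

\medskip\noindent{\bf (3)} In Section~4, we compute the program by a
fixed-point iteration, in doubly exponential time.

\medskip\noindent The points (2) and (3) are not needed for (1). They show
that the shorter proof still yields a guarded and computable rewriting, as the
proof of \cite{BBC18} does.

\section{Preliminaries}

\noindent{\bf Instances and Dependencies.} We use the setting of
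\cite{Mar12}. An \emph{instance} is a countable set of relational atoms whose
arguments come from a countably infinite set $\Var$ of variables. We write
$\V I$ for the set of variables of an instance or atom $I$. Up to renaming, we
can always assume that infinitely many variables are unused. A \emph{renaming}
is any map $\theta:\Var\to\Var$, and $I[\theta]$ is the image of $I$.

A \emph{tgd} $B\to H$ is given by two finite instances. It is read as a
first-order sentence in which the variables of $B$ are universal and the other
variables of $H$ are existential. It is \emph{guarded} if some atom of $B$,
its \emph{guard}, contains all of $\V B\cap\V H$. It is a \emph{Datalog rule}
if $\V H\subseteq\V B$. For a set $\Gamma$ of Datalog rules, $\Gamma(D)$ is
the least instance that contains $D$ and satisfies $\Gamma$.

\medskip\noindent{\bf Semantics.} For instances $M$ and $Q$, we write
$M\models Q$ if $Q[\theta]\subseteq M$ for some $\theta$. A set $\Q$ of
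instances is read as a disjunction. We write $D\land\Sigma\models\Q$ if
$M\models\Q$ for every instance $M$, finite or not, such that $M\models D$ and
$M$ satisfies $\Sigma$.

\begin{definition}[\cite{Mar12}]
A \emph{Datalog rewriting} for $(\Sigma,\Q)$ consists of a set $\aux$ of
predicates foreign to $\Sigma$ and $\Q$, a nullary predicate $\Goal\in\aux$,
and a finite set $\Pi$ of Datalog rules such that, for every instance $D$
without predicates of $\aux$,
$$D\land\Sigma\models\Q\quad\mbox{iff}\quad D\land\Pi\models\{\Goal()\}.$$
\end{definition}

\noindent The right-hand side amounts to $\Goal()\in\Pi(D)$.

\medskip\noindent{\bf Formulas.} Given a finite instance $F$ and a set $S$ of
variables, we let
$$\ang F_S\ =\ \exists\bar y\,\bigwedge F,\qquad
\mbox{where $\bar y$ lists $\V F\setminus S$.}$$
A \emph{conjunctive formula} is a formula of this form. It is \emph{true in}
an instance $I$ if $F[\theta]\subseteq I$ for a renaming $\theta$ that fixes
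its free variables $\V F\cap S$. This is ordinary first-order truth, where $I$
has domain $\Var$ and each variable denotes itself. The word ``implies''
always refers to first-order consequence, with free variables held fixed.

\medskip\noindent{\bf Chase.} A \emph{chase step} $I\chase I\cup H[\theta]$ is
given by a tgd $B\to H$ of $\Sigma$ and a renaming $\theta$ such that
$B[\theta]\subseteq I$ and $\theta$ sends $\V H\setminus\V B$ injectively to
\emph{fresh} variables, outside $\V I$. The step is allowed even if the head
is already satisfied. An instance is \emph{reached} from $D$ if it results
from finitely many steps.

\begin{fact}\label{f:logic}
Let $I$ and $F$ be finite instances and let $S\subseteq\Var$.
\begin{itemize}
\item[(a)] If a conjunctive formula $\varphi$ is true in $I$ and has its free
variables in $S$, then $\ang I_S$ implies $\varphi$.
\item[(b)] If $\V I\cap\V F\subseteq S$, then $\ang I_S\land\ang F_S$ implies
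$\ang{I\cup F}_S$.
\item[(c)] If $I\chase I'$ and the fresh variables are outside $S$, then
$\Sigma\land\ang I_S$ implies $\ang{I'}_S$.
\end{itemize}
\end{fact}

\begin{proof}
Take an assignment that witnesses $\ang I_S$ in some structure. For (a),
compose it with the renaming that makes $\varphi$ true in $I$. For (b), merge
it with a witness for $\ang F_S$; the two agree on their common variables. For
(c), the tgd provides values for the fresh variables.
\end{proof}

\begin{fact}[Completeness of the chase, see e.g.\ \cite{DNR08}]\label{f:chase}
Let $\Sigma$ be a finite set of tgds. If $D\land\Sigma\models\Q$ for a set
$\Q$ of finite instances, then $I\models\Q$ for some $I$ reached from $D$.
Likewise, if $D$ is finite and $\Sigma\land\ang D_S$ implies a conjunctive
formula $\varphi$, then $\varphi$ is true in some $I$ reached from $D$.
\end{fact}

\begin{proof}
Run the chase so that every match of a body is eventually used. The union of
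the instances obtained contains $D$ and satisfies $\Sigma$. It therefore
contains a match of a member of $\Q$, or of $\varphi$. This match is finite,
so it appears after finitely many steps.
\end{proof}

\section{From Guardedness To Datalog}

\begin{theorem}[{\cite[Theorem~8]{Mar12}}]\label{th:main}
If $\Sigma$ is a finite set of guarded (that is, frontier-guarded) tgds and
$\Q$ is a finite set of finite instances, then $(\Sigma,\Q)$ has a Datalog
rewriting.\footnote{The finiteness of $\Q$ is implicit in Theorem~8 of
\cite{Mar12} and explicit in Lemma~5, from which that theorem is deduced. It
is necessary even for $\Sigma=\emptyset$. Sets of directed cycles of prime
lengths define uncountably many different queries, while there are countably
many programs. An infinite directed path maps into itself but into none of its
finite subsets, while a Datalog derivation reads finitely many atoms.}
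\end{theorem}

The idea of the proof is as follows. We split the chase into one part for each
database atom $A$, and we put the head of each step in the part of its guard.
The step may also use atoms from other parts. However, these atoms are few,
and they meet the part of $A$ only in the values of $A$. Their existence is
therefore a small statement about these values, which the program can derive
and store.

\subsection{The Program}

Let $\sigma$ be the set of predicates of $\Sigma$ and $\Q$, and let $a$ bound
their arities. Let $k\ge1$ bound the number of atoms in each body of $\Sigma$
and in each member of $\Q$.

\medskip\noindent{\bf Auxiliary Predicates.} A formula $\ang F_S$ is
\emph{small} if $F$ is over $\sigma$ and has at most $k$ atoms. There are
finitely many small formulas up to bijective renaming. We choose a
representative $\varphi(\bar x)$ of each, where $\bar x$ lists the free
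variables, and we introduce a fresh predicate $P_\varphi$. Let $\Sigma^+$
consist of $\Sigma$ and the definitions
$$\forall\bar x\ \big(P_\varphi(\bar x)\leftrightarrow\varphi(\bar x)\big).$$
An \emph{auxiliary atom} $P_\varphi(\bar u)$ \emph{stands for} the small
formula $\varphi(\bar u)$, and we call it true in $I$ when this formula is.
For each small formula $\ang F_S$, we write $[F]_S$ for an auxiliary atom that
stands for it. The variables of this atom are $\V F\cap S$.

\medskip\noindent{\bf Rules.} For a finite set $K$ of atoms, we write
$K\Vdash\psi$ when $\Sigma^+\land\bigwedge K$ implies $\psi$. A
\emph{candidate} is a Datalog rule $K\to\alpha$ with at most $ka$ variables,
where $K$ consists of $\sigma$-atoms and auxiliary atoms, and $\alpha$ is a
single auxiliary atom. We identify candidates that differ by a bijective
renaming, so that there are finitely many of them. We let
$$\Gamma=\{\mbox{candidates } K\to\alpha \mid K\Vdash\alpha\}
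\qquad\mbox{and}\qquad
\Pi=\Gamma\cup\{[Q]_\emptyset\to\Goal()\mid Q\in\Q\}.$$
The rewriting is $\Pi$, with $\aux$ consisting of $\Goal$ and the predicates
$P_\varphi$.

\subsection{The Invariant}

Fix an instance $D$ over $\sigma$, and let $J=\Gamma(D)$ and $C=\V D$. We call
the elements of $C$ \emph{constants} and all the other variables \emph{nulls}.
For a finite $E\subseteq D$, let $J_E$ be the set of atoms of $J$ whose
variables all lie in $\V E$. This set is finite and contains $E$. For an atom
$A\in D$, we abbreviate $J_{\{A\}}$ to $J_A$.

\begin{definition}
A \emph{local cover} of an instance $I$ is a family $(I_A)_{A\in D}$ of finite
instances, called \emph{parts}, whose union is $I$ and such that:
\begin{itemize}
\item[(C1)] every constant of $I_A$ occurs in $A$, and no null occurs in two
parts;
\item[(C2)] $J_A\Vdash\ang{I_A}_C$ for every $A\in D$.
\end{itemize}
\end{definition}

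\begin{lemma}\label{l:read}
If $I$ has a local cover, then $J$ contains every auxiliary atom $\alpha$ that
is true in $I$ and satisfies $\V\alpha\subseteq C$.
\end{lemma}

\begin{proof}
Since $\alpha$ stands for a formula with at most $k$ atoms, it is true in
$I_E=\bigcup_{A\in E}I_A$ for some $E\subseteq D$ with $|E|\le k$. By (C2), we
have $J_E\Vdash\ang{I_A}_C$ for each $A\in E$. The parts share only constants,
so Fact~\ref{f:logic}(b) gives $J_E\Vdash\ang{I_E}_C$, and
Fact~\ref{f:logic}(a) gives $J_E\Vdash\alpha$.

The variables of $\alpha$ are constants of $I_E$. By (C1) they lie in
$\V E=\V{J_E}$, which has at most $ka$ elements. Hence $J_E\to\alpha$ is a
rule of $\Gamma$, and $\alpha\in J$.
\end{proof}

\begin{lemma}\label{l:step}
Every instance reached from $D$ has a local cover.
\end{lemma}

\begin{proof}
For $D$ itself, take $I_A=\{A\}$. Suppose now that $I\supseteq D$ has a local
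cover, and consider a step $I\chase I\cup H$. Here $H$ denotes the image of
the head of the tgd. Let $B\subseteq I$ be the image of its body, and $g\in B$
the image of its guard. Every variable of $H$ is fresh or occurs in $g$.
Choose $A\in D$ such that $g\in I_A$, and let
$$S=\V A\qquad\mbox{and}\qquad F=B\setminus I_A.$$
We replace $I_A$ by $I_A\cup H$ and keep the other parts. The only variables
that this adds to $I_A$ are fresh nulls, so (C1) is preserved.

It remains to check (C2) for $A$. The formula $\ang F_S$ is small and true in
$I$. By Lemma~\ref{l:read}, the atom $[F]_S$ belongs to $J$, and hence to
$J_A$. Also, a variable common to $F$ and $I_A$ occurs in two parts, so it
belongs to $S$ by (C1). We obtain successively:
\begin{align*}
J_A&\Vdash\ang{I_A}_S\land\ang F_S
 &&\mbox{by (C2) and $[F]_S\in J_A$,}\\
J_A&\Vdash\ang{I_A\cup F}_S
 &&\mbox{by Fact~\ref{f:logic}(b),}\\
J_A&\Vdash\ang{I_A\cup F\cup H}_S
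 &&\mbox{by Fact~\ref{f:logic}(c), since $B\subseteq I_A\cup F$,}\\
J_A&\Vdash\ang{I_A\cup H}_S
 &&\mbox{by Fact~\ref{f:logic}(a).}
\end{align*}
For $I_A$ and for $I_A\cup H$, the subscripts $S$ and $C$ give the same
formula, by (C1). This justifies the first line and shows that the last line
is (C2) for the new part.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $D$ be an instance without predicates of $\aux$.

Suppose that $D\land\Sigma\models\Q$. By Fact~\ref{f:chase}, there is a
$Q\in\Q$ such that $[Q]_\emptyset$ is true in an instance reached from $D$.
Atoms outside $\sigma$ play no role in this derivation, and removing them can
only shrink $\Pi(D)$, so we may assume that $D$ is over $\sigma$.
Lemmas~\ref{l:step} and~\ref{l:read} give $[Q]_\emptyset\in\Gamma(D)$, and
therefore $\Goal()\in\Pi(D)$.

Conversely, suppose that $D\land\Pi\models\{\Goal()\}$, and let $M$ be a model
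of $\Sigma$ with $M\models D$. Reinterpret each $P_\varphi$ in $M$ by its
definition, and let $\Goal()$ hold exactly when $M\models\Q$. The resulting
instance $M'$ satisfies $\Sigma^+$, hence $\Gamma$, and it satisfies the rules
$[Q]_\emptyset\to\Goal()$. We still have $M'\models D$. Thus $\Goal()\in M'$,
which means that $M\models\Q$.
\end{proof}

\begin{example}
Let $\Sigma$ consist of the guarded tgds
$$
\begin{array}{l}
\mathit{Node}(x)\to\exists y\ R(x,y),\\
\mathit{Source}(x),R(x,y)\to U(y),\\
R(x,y),U(y),\mathit{Edge}(x,x'),R(x',y')\to U(y').
\end{array}
$$
On a graph, the chase attaches a null to each node and propagates the mark $U$
along the edges, without deriving any atom over the constants alone. Consider
a step of the third tgd whose guard $R(c',n')$ lies in the part of
$A=\mathit{Node}(c')$, and whose other atoms
$F=\{R(c,n),U(n),\mathit{Edge}(c,c')\}$ lie elsewhere. Then $[F]_S$ says that
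$c'$ has some predecessor with a marked null. Note that the constant $c$ is
quantified here, just like the null $n$. This loses nothing, because the head
can only refer to the values of the guard.
\end{example}

\subsection{Keeping the Rewriting Guarded}

\begin{corollary}
In Theorem~\ref{th:main}, if no member of $\Q$ is empty, the rewriting can be
chosen to consist of guarded Datalog rules.
\end{corollary}

\begin{proof}
Keep only the rules of $\Gamma$ that have a $\sigma$-atom as a guard, and
define $J$ with these rules. The proof of Lemma~\ref{l:read} remains valid
whenever $E$ can be chosen to contain an atom $A$ with
$\V\alpha\subseteq\V A$. This is the case in both uses of the lemma. In
Lemma~\ref{l:step}, we have $|F|\le k-1$ because $g\notin F$, which leaves
room for $A$ in $E$. In the proof of the theorem, $\alpha=[Q]_\emptyset$ has
no variable and $E$ is non-empty. Finally, the rules
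$[Q]_\emptyset\to\Goal()$ are guarded.
\end{proof}

\section{Computing the Rewriting}

The definition of $\Gamma$ refers to logical consequence. We now show that no
separate decision procedure is needed to compute it.

\begin{theorem}\label{th:compute}
Given a finite set $\Sigma$ of guarded tgds and a finite set $\Q$ of finite
instances, a Datalog rewriting for $(\Sigma,\Q)$ can be computed in doubly
exponential time.
\end{theorem}

The idea is that the candidates which can be proved in $n$ chase steps are
enough to simulate $n$ steps on any database. We can then use them to
recognize the candidates that need $n+1$ steps.

\medskip\noindent{\bf Unfolding.} Let $K$ be a finite set of $\sigma$-atoms
and auxiliary atoms. Its \emph{unfolding} $K^\circ$ is obtained by replacing
each auxiliary atom with the atoms of the formula that it stands for, using
new names for the quantified variables of each formula. We have
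$\V K\subseteq\V{K^\circ}$, and the definitions in $\Sigma^+$ make
$\bigwedge K$ equivalent to $\ang{K^\circ}_{\V K}$.

For an auxiliary atom or a conjunctive formula $\psi$ with free variables in
$\V K$, we write $K\Vdash_n\psi$ if $\psi$ is true in an instance reached from
$K^\circ$ in at most $n$ steps. Let $\Gamma_n$ be the set of candidates
$K\to\alpha$ such that $K\Vdash_n\alpha$. Then
$$\Gamma=\bigcup_{n\ge0}\Gamma_n.$$
Indeed, $\supseteq$ follows from Fact~\ref{f:logic}(a,c). The inclusion
$\subseteq$ follows from Fact~\ref{f:chase}, since every $\sigma$-structure
that satisfies $\Sigma$ expands to a model of $\Sigma^+$.

\begin{lemma}\label{l:count}
Let $D$ be an instance over $\sigma$ and let $\alpha$ be an auxiliary atom
with $\V\alpha\subseteq\V D$. If $\alpha$ is true in an instance reached from
$D$ in at most $n$ steps, then $\alpha\in\Gamma_n(D)$.
\end{lemma}

\begin{proof}
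We follow Section~3.2 along the given derivation, with $J=\Gamma_n(D)$. Let
$n_A$ count the steps so far whose head was added to the part of $A$. Thus
$\sum_A n_A\le n$. We replace (C2) by
$$\mbox{(C2$'$)}\qquad J_A\Vdash_{n_A}\ang{I_A}_C
\quad\mbox{for every $A\in D$,}$$
which holds initially because $A\in J_A^\circ$. We unfold each atom of $J$
once and for all, so that $J_A^\circ\subseteq J_E^\circ$ when $A\in E$. The
condition (C2) was involved in two places.

In Lemma~\ref{l:read}, take the derivations given by (C2$'$) for the atoms
$A\in E$. Run them one after the other from $J_E^\circ$, renaming fresh
variables as needed. After at most $n$ steps, all the formulas $\ang{I_A}_C$
with $A\in E$ are true. By Fact~\ref{f:logic}(b,a), so is the auxiliary atom
under consideration. The rule used in that proof therefore belongs to
$\Gamma_n$.

In Lemma~\ref{l:step}, let $N\supseteq J_A^\circ$ be the instance given by
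(C2$'$) for $A$. Since $[F]_S\in J_A$, both $\ang{I_A}_S$ and $\ang F_S$ are
true in $N$. By Fact~\ref{f:logic}(b), some renaming $\theta$ that fixes $S$
maps $I_A\cup F$ into $N$. In particular $B[\theta]\subseteq N$. One chase
step on this match makes $\ang{I_A\cup H}_S$ true, so (C2$'$) holds for the
new part with $n_A+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:compute}]
Let $\Delta_0=\Gamma_0$, which is computed by testing, for each candidate
$K\to\alpha$, whether $\alpha$ is true in $K^\circ$. Then let
$$\Delta_{n+1}=\Delta_n\cup\{\mbox{candidates }K\to\alpha\mid
\alpha\in\Delta_n(D')\mbox{ for some step }K^\circ\chase D'\}.$$
We show by induction that $\Gamma_n\subseteq\Delta_n\subseteq\Gamma$. This is
clear for $n=0$; assume it for $n$.

Let $K\to\alpha$ be in $\Gamma_{n+1}\setminus\Gamma_0$. Its derivation starts
with a step $K^\circ\chase D'$ and continues for at most $n$ steps.
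Lemma~\ref{l:count} gives $\alpha\in\Gamma_n(D')\subseteq\Delta_n(D')$, so the
rule is in $\Delta_{n+1}$.

Now let $K\to\alpha$ be added to $\Delta_{n+1}$ because of $D'$. As
$\Delta_n\subseteq\Gamma$, we have $D'\Vdash\alpha$. As
$\V\alpha\subseteq\V K$, it follows that $\Sigma^+\land\ang{D'}_{\V K}$
implies $\alpha$. Fact~\ref{f:logic}(c) gives $K\Vdash\ang{D'}_{\V K}$. Hence
$K\Vdash\alpha$ and the rule is in $\Gamma$.

The sets $\Delta_n$ thus increase to the finite set $\Gamma$. Each of them
determines the next, so $\Delta_n=\Gamma$ as soon as $\Delta_{n+1}=\Delta_n$.
We stop there and return $\Pi$.

For the running time, take $k$ and $a$ minimal. A small formula has at most
$k$ atoms and $ka$ variables, so there are exponentially many auxiliary
predicates, each of arity at most $ka$. There are then exponentially many
atoms over $ka$ variables, and doubly exponentially many candidates and
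rounds. Each $K^\circ$ has exponential size and, up to the names of fresh
variables, exponentially many successors $D'$. Each rule of $\Delta_n$ has at
most $|\V{D'}|^{ka}$ instantiations over $D'$ (or just one, if it has no
variable). Every round therefore takes doubly exponential time.
\end{proof}

Evaluating $\Pi$ on a finite $D$ recovers the known upper bounds for query
answering under frontier-guarded tgds \cite{BMRT11}: polynomial time in the
data, and doubly exponential time in combined complexity.

\section{Conclusion and Future Work}

\noindent{\bf A Shorter Proof.} For finite sets of frontier-guarded tgds and
finite unions of conjunctive queries, Datalog rewritability follows from the
invariant of Section~3.2. Guardedness enters that argument at a single point,
to ensure that the head of a step can join one part without bringing along
values from the others.

\medskip\noindent{\bf Smaller Programs.} The set $\Gamma$ is highly redundant,
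and we make no claim of practical efficiency. Practical rewriting algorithms
exist when the guard contains all the variables of the body \cite{BBGKM22}. It
would be interesting to see whether local covers can also shorten their
correctness proofs.

\end{document}
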